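\documentclass[letterpaper,10pt,journal,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\Vh}{V_{\mathrm{high}}}
\newcommand{\Vt}{V_{\mathrm{tr}}}
\newcommand{\sep}{\mathrm{sep}}
\newcommand{\one}{\mathbf{1}}

\title{Transient stability of ad hoc dc microgrids\\ under live rewiring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An ad hoc dc microgrid is certified for every topology whose total line resistance fits a budget, so that its users may wire it as they like. We ask whether they may also rewire it while it runs. For resistive lines, ideal sources and constant power loads with arbitrary capacitors, we find the exact loading limit for every number of loads and rewiring events. With two or more load buses, one event lowers the static limit $P_0$ to $16P_0/25$, and unlimited rewiring of $n$ buses lowers it to $(2+o(1))P_0/n$. No lower bound on capacitance prevents this. Our main result is that capacitors proportional to the load ratings restore the whole of $P_0$, for any number of loads and events. If a load's share of the rating may be $K$ times its share of the capacitance, the limit is $(8+o(1))P_0/\ln K$ for large $K$. The results extend to inductive lines when line resistances are bounded below and line time constants are sufficiently small relative to both the network's $RC$ time and the spacing of events.
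\end{abstract}

\begin{IEEEkeywords}
Lyapunov methods, Power systems, Switched systems, Voltage collapse
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{L}{ow} voltage dc microgrids can bring electricity to places that the bulk grid does not reach. They are cheapest when the residents can assemble them from standard units and rearrange them as their needs change. The units then have to be designed with no knowledge of the network in which they will work.

Such systems are called \textit{ad hoc microgrids} \cite{belk}. Cavanagh, Belk and Turitsyn \cite{cbt} assume only that the network is connected and that its line resistances sum to at most $R$. With sources at voltage $V_0$, every such network has a high voltage equilibrium if the total constant power load is below $P_0=V_0^2/4R$. Using the Brayton--Moser potential, they derive a capacitance per load above which the network recovers from a load step. Changing topologies are part of their motivation, but the network is fixed during the transient that they analyze. This leaves a natural question: if each topology is safe, is it safe to move between them with the power on?

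Related work treats one network at a time. This includes topology invariant small signal certificates \cite{generic,chevalier}, large signal criteria \cite{chang}, and exact conditions for power flow feasibility \cite{jeeninga}. Plug-and-play control \cite{nahata} preserves stability as units join and leave, but relies on controlled sources at the buses. The closest mathematical results concern random walks on changing graphs. If lazy reversible chains share a stationary distribution, then switching among them increases the worst hitting time by at most a constant factor \cite{ss}; see also \cite{sz}. In circuit terms this corresponds to constant \emph{current} loads proportional to their capacitors. It does not locate the collapse threshold of constant power loads.

We determine how much loading survives rewiring, which to our knowledge has not been studied. The answer depends on how the capacitance is shared among the loads. For resistive lines, Eq.~\eqref{eq:PN} is the exact limit with arbitrary capacitors. Eq.~\eqref{eq:prop} shows that proportional capacitors lose nothing, and Eq.~\eqref{eq:law} gives the sharp asymptotic cost of departing from proportionality. Inductive lines are covered under the time scale condition \eqref{eq:eps}.

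\section{Models and Notation}

We use the component models of \cite{cbt}. Source buses are held at $V_0$. Each of the $n$ load buses has a capacitance $C_k>0$ and a rating $p_k^{\max}\ge0$. With $\nabla$ the line-bus incidence matrix,
\begin{align}
L_\alpha \dot i_\alpha&=-R_\alpha i_\alpha+(\nabla v)_\alpha,\label{eq:line}\\
C_k\dot v_k&=-p_k(t)/v_k-(\nabla^\top i)_k.\label{eq:bus}
\end{align}
The powers $p_k(t)\in[0,p_k^{\max}]$ are arbitrary measurable functions. We call the list of ratings and capacitances a \emph{kit}, and set
\begin{equation}
P=\sum_k p_k^{\max},\quad C_\Sigma=\sum_kC_k,\quad
K=\max_k\frac{p_k^{\max}/P}{C_k/C_\Sigma}.
\end{equation}
Thus $P$ is the total rating, whereas \cite{cbt} bounds the instantaneous total load. We assume $0<P<P_0$ throughout. The \emph{mismatch} $K$ is at least $1$, with equality exactly when the capacitances are proportional to the ratings.

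A network is \emph{admissible} if every load bus has a path to a source, all $R_\alpha>0$, and $\sum_\alpha R_\alpha\le R$. A \emph{rewiring event} replaces one admissible network by another on the same buses, with continuous voltages. A \emph{schedule} is a sequence of such events, finitely many in each bounded time interval. No load is ever cut off from the sources. The system \emph{collapses} if a load voltage reaches zero in finite time.

Until Section~\ref{sec:ind} the lines are resistive. Let $\Lambda(t)$ be the block of the conductance Laplacian indexed by the loads, and let $C=\mathrm{diag}(C_k)$. The load voltages obey
\begin{equation}\label{eq:rc}
C\dot v=\Lambda(t)(V_0\one-v)-p(t)/v,
\end{equation}
where division is componentwise. This system is cooperative, so subsolutions and supersolutions bound its solutions \cite{smith}. Also $\Lambda\one\ge0$, and $Z=\Lambda^{-1}$ satisfies $0\le Z_{kl}\le Z_{kk}\le R$, because $Z_{kk}$ is the effective resistance from bus $k$ to the sources.

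For a fixed network and fixed loads, the iteration $v\mapsto V_0\one-Z(p/v)$ started at $V_0\one$ is decreasing. It stays above every positive equilibrium, and above
\[
\Vh=\tfrac12\Big(V_0+\sqrt{V_0^2-4RP}\Big).
\]
Its limit $v^\sep$ is the usual high voltage equilibrium \cite{jeeninga}. All trajectories start at $v^\sep$ for the first network and some loads within the ratings.

The guarantees that we prove for \eqref{eq:rc} use only that the $p_k(t)$ are bounded and that $p_k(t)\le p_k^{\max}$. They therefore allow negative powers for $t>0$, which we need in Section~\ref{sec:ind}.

\section{Rewiring a Three Bus System}

We first describe the mechanism informally. Take a chain consisting of a source, an idle bus with a large capacitor, and a bus with load $P$ and a small capacitor. Suppose that the first line uses almost the whole resistance budget. At equilibrium both buses are close to $\Vh$.

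Now exchange the two lines. The equilibrium voltage of the load is unchanged. But until the large capacitor recharges, the load sees a source of voltage $\Vh$ behind a resistance close to $R$. The old voltage drop is stored in the capacitor, and a new drop is added to it. If $\Vh^2<4RP$, the load collapses before the large capacitor can recover. This inequality is equivalent to $P>\frac{16}{25}P_0$.

On a longer chain the step can be repeated, which leads to the iterated nose curve
\begin{equation}\label{eq:x}
x_0=V_0,\qquad x_j=\tfrac12\Big(x_{j-1}+\sqrt{x_{j-1}^2-4RP}\Big).
\end{equation}
Here $x_1=\Vh$ and $x_{j-1}=x_j+RP/x_j$. Running this relation backward shows that $x_N$ is defined and exceeds $\sqrt{RP}$ exactly when $P<P^{(N)}$, where
\begin{equation}\label{eq:PN}
P^{(N)}=\frac{4P_0}{y_N^2},\qquad y_0=1,\quad y_j=y_{j-1}+\frac1{y_{j-1}}.
\end{equation}
Since $y_j^2=y_{j-1}^2+2+y_{j-1}^{-2}$, we have $P^{(N)}\sim2P_0/N$.

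\section{Generalization to Networks}\label{sec:net}

This section concerns the resistive model \eqref{eq:rc}. The potential of \cite{cbt} depends on the topology and jumps at an event, so we begin with potentials that depend only on the kit (Lemma~\ref{lem:diss}). They show that the chain above is the worst case (Theorems~\ref{thm:any} and~\ref{thm:chain}). We then control a continuum of these potentials at once (Lemma~\ref{lem:barrier}), which gives the result on proportional capacitors (Theorem~\ref{thm:prop}). Theorems~\ref{thm:log} and~\ref{thm:conv} treat large mismatch.

Statements are in physical units. In all proofs we measure voltage in units of $\sqrt{RP}$ and time in units of $RC_\Sigma$, so that
\[
R=P=C_\Sigma=1,\qquad V_0>2,\qquad p_k^{\max}\le KC_k.
\]
We write $\mu(t)=\min_kv_k(t)$ and $u_+=\max(u,0)$.

\begin{lemma}\label{lem:diss}
In these units, let $g$ be continuous, piecewise $C^1$ and nonincreasing on $(0,\infty)$, and zero on $[V_0,\infty)$. Put $\varphi(u)=\int_u^\infty g$ and $Y(u)=\int_u^\infty\sqrt{-g'}$. Under any schedule, for almost all $t$,
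\begin{equation}\label{eq:diss}
\frac{d}{dt}\sum_kC_k\varphi(v_k)\le-Y(\mu)^2+\sum_kp_k^{\max}\frac{g(v_k)}{v_k}.
\end{equation}
The last sum is at most $g(\mu)/\mu$.
\end{lemma}
\begin{proof}
Since $g$ vanishes at the sources, the derivative equals
\[
\sum_kp_k\frac{g(v_k)}{v_k}-\sum_{\text{lines }(k,l)}\frac{|g(v_k)-g(v_l)|\,|v_k-v_l|}{R_{kl}}.
\]
By Cauchy--Schwarz, each numerator in the second sum is at least $(Y(v_k)-Y(v_l))^2$. As in \cite{cbt}, keep only the lines on one path, here from the lowest bus to a source. Their resistances sum to at most $1$, so by Cauchy--Schwarz they contribute at least $Y(\mu)^2$. The last claim holds because $g(u)/u$ is nonincreasing.
\end{proof}

The choice $g(u)=(a-u)_+$ gives the truncated energies familiar from De Giorgi's and Stampacchia's method \cite{stamp}. For $a\le V_0$,
\begin{equation}\label{eq:F}
\begin{gathered}
F_a=\sum_kC_k(a-v_k)_+^2,\\
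\tfrac12\dot F_a\le-(a-\mu)_+^2+\sum_kp_k^{\max}\frac{(a-v_k)_+}{v_k}.
\end{gathered}
\end{equation}

\begin{theorem}\label{thm:any}
Consider $n$ load buses and a schedule with at most $m$ events, where $m=\infty$ is allowed. Let $N=\min(n,m+1)$. If $P<P^{(N)}$, then $v_k(t)\ge x_N$ for all $k$ and $t$, whatever the capacitances.
\end{theorem}
\begin{proof}
Suppose first that $N=m+1$. For the network in service after $j$ events, put $\underline v=x_j\one-Zp^{\max}/x_{j+1}$. Its entries lie in $[x_{j+1},x_j]$. The right side of \eqref{eq:rc} at $\underline v$ is
\[
(V_0-x_j)\Lambda\one+p^{\max}/x_{j+1}-p/\underline v\ge0,
\]
so $\underline v$ is a subsolution. For $j=0$ the equilibrium equation gives $v(0)\ge\underline v$. For $j\ge1$, induction gives $v\ge x_j\one\ge\underline v$ at the $j$th event. Hence $v\ge x_{j+1}\one$ until the next event.

Now suppose that $N=n$, and work on the maximal interval on which $\mu>1$. Number the buses so that $C_1\ge\dots\ge C_n$, and let $z_j=\sum_{k>j}C_k$. We prove by induction that
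\begin{equation}\label{eq:ind}
F_{x_j}\le z_j/x_{j+1}^2,\qquad 0\le j<n.
\end{equation}
When $1<\mu<x_{j+1}$, Eq.~\eqref{eq:F} gives
\[
\tfrac12\dot F_{x_j}\le-(x_j-\mu)(x_j-\mu-1/\mu)\le0.
\]
It therefore suffices to check \eqref{eq:ind} at the times when $\mu\ge x_{j+1}$, which include $t=0$. At such a time $(x_j-v_k)_+\le1/x_{j+1}$ for every $k$. This proves \eqref{eq:ind} unless some bus $k\le j$ has $v_k<x_j$. In that case $j\ge1$ and $(x_{j-1}-v_k)^2\ge(x_j-v_k)^2+1/x_j^2$, so
\[
F_{x_j}\le F_{x_{j-1}}-\frac{C_k}{x_j^2}\le\frac{z_{j-1}-C_j}{x_j^2}\le\frac{z_j}{x_{j+1}^2}.
\]
For $j=n-1$, Eq.~\eqref{eq:ind} gives $C_k(x_{n-1}-v_k)_+^2\le C_n/x_n^2$. Since $C_k\ge C_n$, we obtain $v_k\ge x_n>1$, and the interval is unbounded.
\end{proof}

\begin{theorem}\label{thm:chain}
Fix $n$ and $m$, and let $N=\min(n,m+1)$. If $P<P^{(N)}$, there are kits and schedules that bring a voltage arbitrarily close to $x_N$. If $P>P^{(N)}$, there are a kit and a schedule that cause collapse. These examples have constant loads and at most $N-1$ events.
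\end{theorem}
\begin{proof}
Choose targets $\xi_0=V_0,\xi_1,\dots,\xi_N$ with
\[
\xi_{j-1}<\inf_{u>\xi_j}(u+1/u),\qquad 1\le j\le N.
\]
In the first case, start with any $\xi_N>x_N$ and work backward, taking each $\xi_j$ slightly above $x_j$. In the second case $V_0<y_N$. Work forward, taking $\xi_j$ slightly below $y_{N-j}$ for $1\le j<N$, and take $\xi_N=0$. Then fix small $\epsilon,\eta>0$ such that $\rho=1-n\epsilon$ satisfies
\begin{equation}\label{eq:target}
\xi_{j-1}+2\eta\le u+\rho/u\quad\text{for all }u>\xi_j.
\end{equation}

Form a chain from a source (bus $0$) through buses $1,\dots,N$, with the whole load at bus $N$. Attach any other buses directly to the source. In stage $j$, line $(j-1,j)$ has resistance $\rho$ and every other line has resistance $\epsilon$. The ordering $v_0\ge v_1\ge\dots\ge v_N$ holds initially and persists: the gaps $v_{k-1}-v_k$ solve a cooperative linear system with nonnegative forcing.

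At the equilibrium of stage $1$ we have $V_0=v_1+\rho/v_N\ge v_1+\rho/v_1$, so $v_1\le\xi_1$ by \eqref{eq:target}. Stage $j\ge2$ starts with $v_{j-1}\le\xi_{j-1}$ and runs until $v_j\le\xi_j$. It is skipped if this already holds. While $v_{j-1}\le\xi_{j-1}+\eta$ and $v_j>\xi_j$,
\[
\rho\,\frac d{dt}\sum_{k=j}^NC_kv_k=v_{j-1}-v_j-\frac\rho{v_N}\le-\eta.
\]
This can last no longer than $V_0\sum_{k=j}^NC_k/\eta$. Meanwhile $\dot v_{j-1}\le V_0/(\epsilon C_{j-1})$. Choose the capacitances so that
\[
C_{j-1}>\frac{V_0^2}{\epsilon\eta^2}\sum_{k=j}^NC_k .
\]
Then $v_{j-1}$ rises by less than $\eta$ in that time. So each stage reaches its target unless collapse has already occurred, and $v_N$ falls to $\xi_N$ or below in finite time.
\end{proof}

For proportional capacitors we need a bound that is independent of $n$ and remains useful as $P\to P_0$. Fix $v_*>0$. Parametrize the levels $a>v_*$ by $w>v_*$, and define a barrier $B$ by
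\begin{equation}\label{eq:B}
\delta=w-v_*^2/w,\qquad a=w+\delta,\qquad B(a)=w\delta^3.
\end{equation}
Here $w$ is the equilibrium voltage of a load $w\delta$ fed from level $a$ through a unit resistance. We have $0<\delta<w$ and $w\delta=w^2-v_*^2$. Since $d\delta/dw=2-\delta/w$, differentiation gives
\begin{equation}\label{eq:Bprime}
B'(a)=2w\delta^2,\qquad (\sqrt B)'(a)=\sqrt{w\delta}.
\end{equation}
In particular $\sqrt B$ is convex.

\begin{lemma}\label{lem:barrier}
In normalized units, let $\sigma>K$ and $v_*<a_0\le V_0$. Suppose that $\sigma F_a<B(a)$ for all $a\in(v_*,a_0]$ at $t=0$. Suppose also that either
\begin{enumerate}
\item[(i)] $w\delta=\sigma$ at the level $a_0$, or
\item[(ii)] $\sigma F_{a_0}<B(a_0)$ for as long as $\mu\ge v_*$.
\end{enumerate}
Then $\mu>v_*$ and $\sigma F_a<B(a)$ on $(v_*,a_0]$ at all times.
\end{lemma}
\begin{proof}
Since $B(a)=O((a-v_*)^3)$, there is $a_1\in(v_*,a_0)$ with
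\[
a_2:=a_1-\sqrt{B(a_1)/(\sigma\textstyle\min_kC_k)}>v_*.
\]
The inequality $\sigma F_{a_1}\le B(a_1)$ forces $\mu\ge a_2$, and hence $F_a=0$ for $a\le a_2$. It suffices to rule out a first time at which $\sigma F_a=B(a)$ for some $a\in[a_2,a_0]$.

At such a time $a>a_2$. If $a<a_0$, the two $C^1$ functions of $a$ are tangent. The case $a=a_0$ can occur only under (i). Then $\sigma\partial_aF_a\ge B'(a)$ because $\sigma F\le B$ to the left, while Cauchy--Schwarz gives $\sigma\partial_aF_a\le2\sigma\sqrt{F_a}=B'(a)$. So they are tangent in either case. With $q_k=\sigma C_k$, this means
\begin{equation}\label{eq:mom}
\sum_kq_k(a-v_k)_+=w\delta^2,\quad\sum_kq_k(a-v_k)_+^2=w\delta^3.
\end{equation}
The ratio of these sums shows that $a-\mu\ge\delta$, that is, $\mu\le w$. We claim that
\begin{equation}\label{eq:S}
S:=\sum_kq_k\frac{(a-v_k)_+}{v_k}\le(a-\mu)^2.
\end{equation}

Suppose first that $\mu\ge\delta/4$. The identity $\frac{a-u}u=\frac{a-u}a+\frac{(a-u)^2}{au}$, together with \eqref{eq:mom} and $a>2\delta$, gives
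\begin{align*}
S&\le\frac{w\delta^2}a+\frac{w\delta^3}{a\mu}=\delta^2+\frac{\delta^3(w-\mu)}{a\mu}\\
&\le\delta^2+2\delta(w-\mu)\le(a-\mu)^2.
\end{align*}

If $\mu<\delta/4$, we also use the barrier at lower levels. By Taylor's formula,
\[
\frac{a-u}u=\frac{a-u}a+\frac{(a-u)^2}{a^2}+3a\int_u^a\frac{(\beta-u)^2}{\beta^4}\,d\beta .
\]
Since $\sigma F_\beta\le B(\beta)$ on $[\mu,a]$, it follows that
\[
S\le\frac{w\delta^2}a+\frac{w\delta^3}{a^2}+3a\int_\mu^a\frac{B(\beta)}{\beta^4}\,d\beta.
\]
The ratio $s=\delta/a$ increases with $a$ and lies in $(0,\frac12)$. Hence $B(a)/a^4=s^3(1-s)$ is increasing, and the last term is at most $3w\delta^3/a^2$. Therefore
\[
S\le\delta^2(1-s)(1+4s)\le\tfrac{25}{16}\delta^2<(a-\mu)^2,
\]
because $a-\mu>7\delta/4$. This proves \eqref{eq:S}.

The upper bound in \eqref{eq:F} is now at most $-(1-K/\sigma)(a-\mu)^2<0$. That bound is continuous in time, so $F_a$ was strictly decreasing just before the contact. This contradicts $\sigma F_a<B(a)$ at earlier times.
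\end{proof}

\begin{theorem}\label{thm:prop}
Suppose that
\begin{equation}\label{eq:prop}
P<\frac{4K}{(1+K)^2}\,P_0.
\end{equation}
Then for any number of loads, any schedule and all $t$,
\begin{equation}\label{eq:floor}
v_k(t)^2\ge\Vh^2-KRP\Big(1-\frac{C_k}{C_\Sigma}\Big)>0.
\end{equation}
In particular, proportional capacitors prevent collapse for every $P<P_0$.
\end{theorem}
\begin{proof}
Condition \eqref{eq:prop} reads $V_0>\sqrt K+1/\sqrt K$, which is equivalent to $x_1^2>K$. Choose $\sigma\in(K,x_1^2)$ and $w_0\in(\sqrt\sigma,x_1)$. Put $v_*^2=w_0^2-\sigma$ and $a_\sigma=w_0+\sigma/w_0$, so that $w\delta=\sigma$ at level $a_\sigma$. The tangent to $\sqrt B$ at this level gives
\begin{equation}\label{eq:tan}
B(a)\ge\sigma(a-w_0)_+^2 .
\end{equation}
Since $\mu(0)\ge x_1>w_0$, the initial hypothesis of Lemma~\ref{lem:barrier} holds at all levels.

Take $a_0=\min(a_\sigma,V_0)$. If $a_\sigma\le V_0$, then (i) holds. If $a_\sigma>V_0$, we show that the proof of Lemma~\ref{lem:barrier} still applies, by excluding a first contact at the endpoint $a=V_0$. Let $w,\delta$ be the parameters of this level. By \eqref{eq:tan}, such a contact has $F_{V_0}>1/x_1^2$ and hence $\mu<x_1$. If $\mu>1/x_1$, then $V_0-\mu-1/\mu>0$ and the bound in \eqref{eq:F} is negative, as required. If $\mu\le1/x_1$, we use $w\delta<\sigma<x_1^2$ and argue as follows.

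Write $f(u)=(V_0-u)_+/u$, and give the buses the probability weights $p_k^{\max}$. These are smaller than $\sigma C_k$, so
\[
\sum_kp_k^{\max}(\beta-v_k)_+^2<B(\beta)\le\beta^4/16,\qquad \mu\le\beta\le V_0.
\]
By Cauchy--Schwarz, $\sum_kp_k^{\max}(V_0-v_k)_+<V_0^2/4$. The Taylor formula in Lemma~\ref{lem:barrier} now gives, with $D=V_0-\mu$,
\[
\sum_kp_k^{\max}f(v_k)<\frac{V_0}4+\frac{V_0^2}{16}+\frac{3V_0D}{16}\le\frac3{16}V_0(V_0+D).
\]
This is less than $D^2$ if $D\ge0.54V_0$. Otherwise $\mu>0.46V_0$, and the first identity in that proof gives
\[
\sum_kp_k^{\max}f(v_k)<\frac{V_0}4+\frac{V_0^3}{16\mu}\le V_0^2\Big(\frac18+\frac1{16(1-D/V_0)}\Big).
\]
Here $D\ge x_1>V_0/2$. The inequality $\frac18+\frac1{16(1-s)}\le s^2$ holds on $[0.5,0.54]$, since it is an equality at $0.5$ and the right side has the larger derivative. So the sum is again less than $D^2$, and the bound in \eqref{eq:F} is negative.

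Thus $\sigma F_a<B(a)$ on $(v_*,a_0]$ at all times. Let $w^2=v_*^2+\sigma C_k$, so that $w\delta=\sigma C_k$ and $a=w+\delta\le a_\sigma$. If $a\le V_0$, then $\sigma C_k(a-v_k)_+^2<w\delta^3=\sigma C_k\delta^2$, which gives $v_k>w$.

If $a>V_0$, then $a_0=V_0$. The estimates above show that $F_{V_0}$ is nonincreasing whenever $\mu<x_1$, so $F_{V_0}\le1/x_1^2$ at all times. Hence $v_k\ge V_0-1/(x_1\sqrt{C_k})$. Put $c=\sqrt{C_k}$ and $\theta=\sigma/x_1^2<1$. We have $w\le\bar w:=x_1\sqrt{1-\theta(1-c^2)}$. The function $u+\sigma c^2/u$ increases for $u\ge w$, so
\[
x_1+\frac1{x_1}<a\le\bar w+\frac{\sigma c^2}{\bar w}.
\]
Writing $\Delta=x_1-\bar w=\sigma(1-c^2)/(x_1+\bar w)$, this reads $1/x_1<\sigma c^2/\bar w-\Delta$. Also $\bar w\ge cx_1$, so
\[
(1-c)\frac{\sigma c^2}{\bar w}=\frac{c^2(x_1+\bar w)}{(1+c)\bar w}\,\Delta\le c\Delta .
\]
Therefore $(1-c)/x_1\le c\Delta$, and
\[
v_k\ge x_1-\frac{1-c}{cx_1}\ge\bar w\ge w.
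\]

In both cases $v_k^2\ge w_0^2-\sigma(1-C_k)$. Letting $\sigma\downarrow K$ and $w_0\uparrow x_1$ gives \eqref{eq:floor}.
\end{proof}

For large $K$, condition \eqref{eq:prop} is conservative. The true loss is logarithmic.

\begin{theorem}\label{thm:log}
Let $\Vt\ge\sqrt{RP}$ and $\gamma=\frac12\big(1+\sqrt{1-RP/\Vt^2}\big)^2$. If
\begin{equation}\label{eq:log}
V_0^2-\Vt^2\ge RP\,\big(6+\gamma^{-1}\ln K\big),
\end{equation}
then $v_k(t)>\Vt$ for any number of loads, any schedule and all $t$.
\end{theorem}
\begin{proof}
Take $v_*=\Vt\ge1$, $w^2=v_*^2+1$ and $a_0=w+1/w$. Then $B(a_0)=1/w^2$ and $a_0^2\le v_*^2+\frac72$. Since $V_0^2\ge7$, we have $x_1^2=V_0^2-2-x_1^{-2}>V_0^2-\frac52$. By \eqref{eq:log} there is $\sigma>K$ with
\[
x_1^2\ge a_0^2+\gamma^{-1}\ln\sigma .
\]
In particular $F_a(0)=0$ for $a\le a_0$. It remains to verify (ii) in Lemma~\ref{lem:barrier}.

Apply Lemma~\ref{lem:diss} with
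\[
g(u)=\begin{cases}(V_0-u)_+,&u\ge x_1,\\ x_1^{-1}e^{\gamma(x_1^2-u^2)},&u\le x_1.\end{cases}
\]
The functions $Y$ and $X=\sqrt{g(u)/u}$ both equal $1/x_1$ at $x_1$. On $[v_*,x_1]$,
\[
-Y'=\sqrt{2\gamma}\,uX\ \ge\ \Big(\gamma u+\frac1{2u}\Big)X=-X',
\]
because $\sqrt{2\gamma}-\gamma=1/(2v_*^2)$. So $Y\ge X$ there, and $\sum_kC_k\varphi(v_k)$ is nonincreasing when $v_*\le\mu\le x_1$. When $\mu\ge x_1$, this sum is at most $\varphi(x_1)=1/(2x_1^2)$. It therefore obeys that bound for as long as $\mu\ge v_*$.

Since $2\gamma\ge1$ and $v_*\ge1$, the function $ug(u)$ decreases on $[v_*,a_0]$. Hence $\varphi''=2\gamma ug\ge a_0g(a_0)\ge a_0\sigma/x_1$ there, and $\varphi(u)\ge\frac{a_0\sigma}{2x_1}(a_0-u)_+^2$ for $u\ge v_*$. Thus
\[
\sigma F_{a_0}\le\frac1{a_0x_1}<\frac1{w^2}=B(a_0).\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:conv}
Let $0\le\Vt<V_0$. If
\begin{equation}\label{eq:conv}
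V_0^2-\Vt^2<\tfrac12RP\ln K,
\end{equation}
there are a kit with mismatch $K$ and a finite schedule under which, with constant loads, a voltage falls to $\Vt$ or below.
\end{theorem}
\begin{proof}
We prescribe the voltages and compute the resistances that produce them. Assume first that $\Vt>0$. Choose $b<\frac12$ so that $\Phi(\theta)=\sqrt{V_0^2-b\theta}$ satisfies $0<\Phi(\ln K)<\Vt$. The function $\kappa=-\Phi'=b/(2\Phi)$ is increasing.

Take a chain of load buses $0,\dots,M$, with the source as bus $M+1$ and the whole load at bus $0$. Let $h=(\ln K)/M$, and choose capacitances with
\[
\zeta_k:=C_0+\dots+C_k=e^{kh}/K .
\]
The mismatch is $K$. Put $\ell_k=(M-k)h$. Let $\lambda(t)$ increase from $0$ to $\ln K$, with $\dot\lambda=1/(b\zeta_j)$ while $\ell_{j+1}<\lambda<\ell_j$. For small $\eta>0$ and $0\le k\le M$, define
\begin{align*}
\theta_k&=(2\min(\ell_k,\lambda)-\lambda)_+,\\
\bar v_k&=\Phi(\theta_k)-\eta(M+1-k),\qquad\bar v_{M+1}=V_0,\\
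J_k&=I+\textstyle\sum_{l\le k}C_l\dot{\bar v}_l,\qquad I=1/\Phi(\lambda).
\end{align*}
For $k\le j$ we have $\theta_k=\lambda$ and $\dot{\bar v}_k=-I/(2\zeta_j)$. For $k>j$ we have $\dot{\bar v}_k=\kappa(\theta_k)/(b\zeta_j)$ if $\theta_k>0$, and $\dot{\bar v}_k=0$ otherwise. Thus $J_k\ge I/2\ge1/(2V_0)$.

Give line $(k,k+1)$ the resistance $R_k=(\bar v_{k+1}-\bar v_k)/J_k>0$. Then $\bar v$ satisfies the circuit equations with load current $I\le1/\bar v_0$, so it is a supersolution of \eqref{eq:rc}.

We check the budget. The difference $\Phi(\theta_{k+1})-\Phi(\theta_k)$, with $\theta_{M+1}=0$, vanishes unless $k\ge j$ and $\theta_k>0$. In that case it is at most $2h\kappa(\theta_k)$. Since $I/2=\kappa(\lambda)/b$ and $\theta_l$ is nonincreasing in $l$, we also have
\[
J_k=\frac{\kappa(\lambda)}b+\sum_{j<l\le k}\frac{C_l\kappa(\theta_l)}{b\zeta_j}\ge\frac{\kappa(\theta_k)}b\,e^{(k-j)h}.
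\]
Therefore
\[
\sum_kR_k\le\frac{2bh}{1-e^{-h}}+2\eta(M+1)V_0<1,
\]
if $M$ is large and then $\eta$ is small.

Start at the equilibrium of an admissible chain whose source line has resistance $\frac12$. Its voltages are at most $V_0-1/(2V_0)\le\bar v_k(0)$. By comparison, the resistances $R_k(t)$ drive the voltage of bus $0$ strictly below $\Vt$. They are piecewise continuous and bounded away from zero. By continuous dependence, sampling them finely enough gives a finite schedule with the same effect.

If $\Vt=0$, use this construction to bring $v_0$ below $1/(2V_0)$. Then switch to a chain in which line $(0,1)$ has resistance $\frac12$. Now $C_0\dot v_0\le2V_0-1/v_0<0$, and collapse follows.
\end{proof}

\begin{corollary}
Let $P^*(K)\le P_0$ be the largest number such that no kit with mismatch at most $K$ and $P<P^*(K)$ can collapse under \eqref{eq:rc}. Then $P^*(1)=P_0$, and
\begin{equation}\label{eq:law}
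P^*(K)=\frac{8+o(1)}{\ln K}\,P_0\qquad(K\to\infty).
\end{equation}
\end{corollary}
\begin{proof}
Theorem~\ref{thm:prop} gives the first claim. Theorem~\ref{thm:conv} gives $P^*(K)\le8P_0/\ln K$. For the lower bound, take $\Vt^2=RP\sqrt{\ln K}$ in Theorem~\ref{thm:log}, so that $\gamma\to2$.
\end{proof}

\begin{remark}\label{rem:scale}
Multiplying all capacitances and all durations by one constant only rescales time. The examples in Theorems~\ref{thm:chain} and~\ref{thm:conv} can therefore satisfy any prescribed lower bounds on the capacitances and on the spacing of events.
\end{remark}

\section{Extension to Inductive Lines}\label{sec:ind}

We return to \eqref{eq:line}--\eqref{eq:bus}. At an event, a retained line keeps its current, a new line starts from zero current, and the current in a removed line is interrupted. Some spacing of events is now necessary. If a single load is fed alternately through two lines of inductance $L$, each for a time $T$, it receives a current of at most $V_0T/L$. For small $T$ it collapses, whatever its capacitance.

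We assume that $R_\alpha\ge R_{\min}>0$, that $0<\tau_\alpha=L_\alpha/R_\alpha<\tau_{\max}$, and that events are at least $T_d$ apart.

\begin{theorem}\label{thm:ind}
Fix $V_0$, $R$, $R_{\min}$, the ratings and the shares $C_k/C_\Sigma$. Assume the hypotheses of Theorem~\ref{thm:any}, \ref{thm:prop} or~\ref{thm:log}, with strict inequalities in the last case. Let $V$ be the lowest voltage bound given by that theorem, and let $0<V'<V$. There is $\varepsilon_0>0$ such that, if
\begin{equation}\label{eq:eps}
\varepsilon:=\frac{\tau_{\max}}{RC_\Sigma}+\frac{\tau_{\max}}{T_d}\le\varepsilon_0,
\end{equation}
then $v_k(t)>V'$ for all $k$ and $t$. If the loads and the network are eventually constant, the system converges to their high voltage equilibrium.
\end{theorem}
\begin{proof}
Work on the maximal interval on which $V'<v_k<2V_0$ for all $k$. There $|i_\alpha|\le2V_0/R_{\min}$, and at most $1/R_{\min}$ lines are in service. The constants below depend only on $V'$ and the fixed data.

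By \eqref{eq:line}, the voltages satisfy \eqref{eq:rc} with the extra term $e_k=\sum_\alpha\nabla_{\alpha k}\tau_\alpha\dot i_\alpha$ on the right. We remove it by a change of variables from averaging theory \cite{khalil}. Let
\[
\dot r=-r+C^{-1}e,\qquad r(0)=0,\qquad\tilde v=v-r.
\]
On an interval $[s_1,s_2]\subset[0,t]$ between events, integration by parts gives
\[
\Big|\int_{s_1}^{s_2}e^{s-t}\tau_\alpha\dot i_\alpha\,ds\Big|\le2\tau_{\max}e^{s_2-t}\sup|i_\alpha|.
\]
The factors $e^{s_2-t}$ sum to at most $2+1/T_d$, so $r=O(\varepsilon)$ uniformly in time. The vector $\tilde v$ solves the resistive model \eqref{eq:rc} exactly, with loads
\begin{equation}\label{eq:ptilde}
\tilde p_k=\tilde v_k\big(p_k/v_k+(\Lambda r)_k-C_kr_k\big)=p_k+O(\varepsilon).
\end{equation}

Fix a small $\eta>0$, and take $\varepsilon_0$ so small that $|\tilde p_k-p_k|\le\eta C_k$. The enlarged ratings $p_k^{\max}+\eta C_k$ have total $1+\eta$ and mismatch at most $K$. For small $\eta$ the chosen theorem applies to them and gives $\tilde v_k\ge(V+V')/2$.

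For the upper limit, let $U=\sum_kC_k(\tilde v_k-V_0)_+^2$ and $\nu=\max_k(\tilde v_k-V_0)_+$. The path argument of Lemma~\ref{lem:diss} gives $\frac12\dot U\le-\nu^2+\eta\nu/V_0$. Since $U\le\nu^2$ and $U(0)=0$, we get $U\le(\eta/V_0)^2$. For small $\eta$ and $\varepsilon_0$, the voltages therefore stay away from both $V'$ and $2V_0$, and the interval is unbounded.

Now suppose that the loads and network are eventually constant. The Brayton--Moser potential of \cite{cbt} satisfies
\[
\dot{\mathcal P}=-\sum_\alpha(\tau_{\max}-\tau_\alpha)R_\alpha\dot i_\alpha^2-\sum_k\Big(C_k-\frac{\tau_{\max}p_k}{v_k^2}\Big)\dot v_k^2 .
\]
All coefficients are positive for small $\varepsilon_0$. The trajectory is bounded, so by LaSalle's principle it approaches the set of equilibria. Hence $e\to0$ and $r\to0$.

Suppose that some limit point has voltages $\hat v\ne v^\sep$. Then $d=v^\sep-\hat v$ is nonnegative and nonzero. Consider \eqref{eq:rc} with the final network and the loads $p_k+\eta C_k$. Started at $\tilde v(t)$ for any large $t$, it continues a trajectory within the enlarged ratings, and so stays at or above $(V+V')/2$. By continuous dependence, so does the solution $u$ started at $\hat v$. By comparison $u\le\hat v$. The equilibrium equations give $(\Lambda d)_k=p_kd_k/(\hat v_kv_k^\sep)$, so
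\begin{align*}
d^\top C\dot u&=\sum_k\frac{d_kp_k(\hat v_k-u_k)}{\hat v_k}\Big(\frac1{v_k^\sep}-\frac1{u_k}\Big)-\eta\sum_k\frac{d_kC_k}{u_k}\\
&\le-\frac\eta{V_0}\sum_kd_kC_k<0 .
\end{align*}
This cannot hold for all time with $u>0$. Hence $v\to v^\sep$.
\end{proof}

\begin{remark}
The convergence argument also applies to the resistive model, with no conditions on $R_{\min}$ or $T_d$. There $r=0$, and \eqref{eq:rc} is a gradient flow of the resistive co-content.
\end{remark}

\begin{remark}
The collapse examples persist for any given $\tau_{\max}$. Each has finitely many events, and the scaling of Remark~\ref{rem:scale} sends $\varepsilon$ to zero. By \eqref{eq:ptilde} and continuous dependence, the inductive trajectory follows the resistive one down to any positive level. If that level is low enough, the load current $1/v$ exceeds twice the bound on the total line current. Collapse then occurs before any voltage can rise to $2V_0$.
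\end{remark}

\section{Discussion}

Table~\ref{tab} lists the exact limits for unrestricted capacitors. The effect is also present far from collapse. At light load $x_N\approx V_0-NRP/V_0$, so rewiring can multiply the worst static voltage drop by $N$.

\begin{table}[h]
\centering
\caption{Loading limit for resistive lines, $N=\min(n,m+1)$}
\label{tab}
\begin{tabular}{c|ccccc}
$N$&1&2&3&5&10\\\hline
$P^{(N)}/P_0$&1&0.640&0.476&0.317&0.174
\end{tabular}
\end{table}

These results do not contradict \cite{cbt}, whose theorem concerns a load step on a fixed network. They do show that rewiring calls for a different kind of rule. The conditions in \cite{cbt} are lower bounds, and enlarging a capacitor never violates them. Under rewiring, an oversized capacitor at one bus can cause collapse at another.

Proportionality need not be precise, because the loss in \eqref{eq:prop} is of second order in $K-1$. If every capacitor is within $20\%$ of its proportional value, then $K\le1.5$, and the resistive model cannot collapse below $0.96P_0$.

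\section{Design Scheme and Path Forward}

A kit that tolerates live rewiring can be specified as follows.
\begin{enumerate}
\item Choose $V_0$, a transient limit $\Vt$, and a mismatch $K$ that covers component tolerances.
\item Choose $R$ and $P$ so that $\Vh^2-KRP\ge\Vt^2$.
\item Give every load the same nominal capacitance per watt of rating.
\item Make that capacitance, and the time between events, large enough to satisfy \eqref{eq:eps}.
\end{enumerate}

The last step is the least complete. Our $\varepsilon_0$ is independent of the topology and the schedule, but it depends on $R_{\min}$ and on the kit, and we have not computed it. Sharp limits outside this regime remain open, as does the exact value of $P^*(K)$ for finite $K>1$. It would also be useful to treat droop controlled sources, and units that join the network with discharged capacitors.

\end{document}
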